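# The Variance That Block Clustering Explains in Every Data Matrix

Claude

*Autonomous unpublished manuscript*

**The fit of a block clustering is commonly reported as the variance accounted for (VAF). We ask how much VAF is available in every $n\times m$ matrix when $K$ row clusters and $L$ column clusters are used. We determine this quantity up to absolute constants for all values of the four parameters, and we find its leading constant in two wide ranges. For matrices of moderate shape with many clusters, it is asymptotic to $(KL+2n\log K+2m\log L)/(nm)$ outside one transition window. There white noise is asymptotically the least clusterable data set, and a fast randomized algorithm attains the bound. In very elongated matrices, some data sets are far less clusterable than noise.**

## 1 Introduction

Block clustering groups the rows and the columns of a data matrix at the same time and summarizes each block by one number. Let $X=(x_{ij})$ be a real $n\times m$ matrix, and let $2\le K\le n$ and $2\le L\le m$. The unknowns are

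- a matrix $P\in\{0,1\}^{n\times K}$ that partitions the rows into $K$ nonempty clusters,
- a matrix $Q\in\{0,1\}^{m\times L}$ that partitions the columns into $L$ nonempty clusters,
- a matrix $V\in\mathbb R^{K\times L}$ of block prototypes.

With $\|\cdot\|$ the Frobenius norm and $\bar x$ the mean of all entries, the optimal variance accounted for is

$$
\mathrm{VAF}(X)=1-\frac{\min_{P,Q,V}\|X-PVQ^T\|^2}{\sum_{i,j}(x_{ij}-\bar x)^2}. \tag{1.1}
$$

Le, Le Thi, Pham Dinh, and Huynh (2013) treat this minimization by DC programming and use VAF to compare their method with those of van Rosmalen, Groenen, Trejos, and Castillo (2005). They also use it to choose $L$, since their computed values on gene expression data peak at $L=10$. The optimal VAF, however, cannot decrease when clusters are added, and part of it is obtained whatever the data are. This leads us to study the *guaranteed VAF*

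$$
\nu=\nu(n,m,K,L):=\min\{\mathrm{VAF}(X): X\in\mathbb R^{n\times m}\text{ nonconstant}\}. \tag{1.2}
$$

How large is $\nu$, and is pure noise the worst case?

We have not found this question in the literature. Approximation algorithms (Puolamäki, Hanhijärvi, & Garriga, 2008; Anagnostopoulos, Dasgupta, & Kumar, 2012) compare a clustering with the optimum without estimating the optimum. The bounds of Beutel, Ahmed, and Smola (2015) depend on the decay of the singular values.

The closest lower bounds come from discrepancy theory. Let $n\ge m$. Bollobás and Nikiforov (2004) approximate any vector in $\mathbb R^n$ by one with $O(\log n)$ distinct entries. Nikiforov (2009) uses this to compare the best single block with the largest singular value, and he shows that the logarithmic losses in that comparison are necessary. Applied to the longest column, their lemma gives $\nu\ge c\min\{1,K/\log n\}/m$. For sign matrices, the switching argument of Brown and Spencer (1971) gives order $1/m$. In the other direction, subgaussian noise has VAF $O((KL+n\log K+m\log L)/(nm))$. Estimates of this kind underlie the minimax rates of Gao, Lu, Ma, and Zhou (2016) and their refinement by Klopp, Lu, Tsybakov, and Zhou (2019).

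Our aim is to close the gap between these bounds. Put

$$
\Lambda=1+\max\{0,\log(n/m)\},\qquad \kappa=K/\Lambda. \tag{1.3}
$$

Theorem 1 states that for all $n\ge m$, up to absolute constants,

$$
\nu\asymp \frac{KL}{nm}+\frac{\min\{L,\log(1+\kappa)\}}{m}+\frac{\min\{K,\log L\}}{n}. \tag{1.4}
$$

Theorems 2 and 3 give leading constants. For example, if $n=m$ and $K=L\to\infty$ with $K^2=o(n\log K)$, then $\nu\sim4\log K/n$, which is also the VAF of white noise. If $K$ is fixed and $n/m\to\infty$, then $\nu\sim2(K-1)/(m\log(n/m))$, which is a vanishing fraction of the VAF of white noise.

Section 2 rewrites the problem in terms of projections. Section 3 constructs clusterings of arbitrary matrices, and section 4 constructs matrices that are hard to cluster. Section 5 derives the theorems and an algorithm, and section 6 lists what remains open.

## 2 A Projection Formulation of Problem 1.2

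Logarithms are natural, and $X_i$ is the $i$th row of $X$. The letters $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. Asymptotic statements refer to sequences of quadruples $(n,m,K,L)$ and are uniform in $X$.

A *partial $(K,L)$-clustering* consists of at most $K$ disjoint nonempty row sets $O_k$ and at most $L$ disjoint nonempty column sets $F_l$. It is *complete* if these sets cover all rows and columns. Let $\Pi$ be the orthogonal projection onto the space of matrices that are constant on each block $O_k\times F_l$ and zero elsewhere. The *gain* of the clustering is

$$
\|\Pi X\|^2=\sum_{k,l}\frac{\big(\sum_{i\in O_k,\,j\in F_l}x_{ij}\big)^2}{|O_k||F_l|}
=\max_{B=\Pi B}\big(2\langle X,B\rangle-\|B\|^2\big). \tag{2.1}
$$

Adding or splitting a set cannot lower the gain. Let $g_{K,L}(X)$ be the largest gain of a partial clustering and $\bar g_{K,L}(X)$ the largest gain of a complete one. For any positive integers $n,m,K,L$, put

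$$
\gamma(n,m,K,L)=nm\min_{X\ne0}\frac{g_{K,L}(X)}{\|X\|^2}.
$$

**Lemma 1.**

(a) *We have $\nu=\min_{X\ne0}\bar g_{K,L}(X)/\|X\|^2$ and $nm\,\nu\ge\gamma(n,m,K-1,L-1)$.*

(b) *If $K\le K'$ and $L\le L'$, then $g_{K,L}\ge\frac{KL}{K'L'}\,g_{K',L'}$. In particular, $\gamma(n,m,K,L)\ge KL$ when $K\le n$ and $L\le m$.*

(c) *If the quadruples $(n_s,m_s,K_s,L_s)$ have sum at most $(n,m,K,L)$ in each coordinate, then*

$$
\gamma(n,m,K,L)\ge\sum_s\gamma(n_s,m_s,K_s,L_s).
$$

**Proof.** (a) The minimum in equation 1.1 equals $\|X\|^2-\bar g_{K,L}(X)$. Let $X^0$ be the centered matrix and $a=nm\bar x^2$. For nonconstant $X$,

$$
\frac{\bar g_{K,L}(X)}{\|X\|^2}=\frac{\bar g_{K,L}(X^0)+a}{\|X^0\|^2+a}\ge\frac{\bar g_{K,L}(X^0)}{\|X^0\|^2}=\mathrm{VAF}(X), \tag{2.2}
$$

with equality if $a=0$. For constant $X\neq 0$, the left side is $1$. This proves the identity. The inequality holds because one more row set and one more column set complete any partial clustering.

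(b) In the sum in equation 2.1, keep the $K$ row sets that contribute most, and then the $L$ column sets that contribute most. For the last claim, use $g_{n,m}(X)=\|X\|^2$.

(c) Choose disjoint row sets $I_s$ of sizes $n_s$ uniformly at random. Independently, choose disjoint column sets $J_s$ of sizes $m_s$. Then

$$
\mathbb E\,\frac{\|X[I_s,J_s]\|^2}{n_sm_s}=\frac{\|X\|^2}{nm}.
$$

Optimal partial clusterings of the submatrices $X[I_s,J_s]$ together form a partial $(K,L)$-clustering of $X$. Its gain is at least the sum of their gains. Taking expectations finishes the proof. ∎

## 3 Lower Bounds for an Arbitrary Data Matrix

**Step 1. Rows with Few Distinct Norms.** Let $M_N$ be the largest absolute value of $N$ independent standard normal variables, and define

$$
\mu(d,N)=\mathbb E\frac{M_N}{\sqrt{M_N^2+d-1}},\qquad \theta(d,N)=\frac{d^2}{d+2}\,\mu(d,N)^2 .
$$

It is standard that $M_N^2\ge c\log(1+N)$ with probability at least $1/2$, and that $M_N^2/(2\log N)\to1$ in probability. Since $t/\sqrt{t^2+d-1}$ is nondecreasing in $t>0$, we obtain

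$$
\theta(1,N)=\tfrac13,\qquad \theta(d,N)\ge c\min\{d,\log(1+N)\}, \tag{3.1}
$$

$$
\theta(d,N)\ge(1-o(1))\frac{2\log N}{1+(2\log N)/d}\quad\text{as }d,N\to\infty. \tag{3.2}
$$

The next lemma combines two known devices. One is the signed hashing of Charikar, Chen, and Farach-Colton (2004). The other is the random spherical codebook, whose performance does not depend on the direction of its input (Sakrison, 1968; Lapidoth, 1997).

**Lemma 2.** *Suppose that the numbers $0\le a_i\le\|X_i\|$ take at most $T$ distinct nonzero values. Then for all positive integers $d$ and $N$,*

$$
g_{2NT,\,2d}(X)\ge\frac{\theta(d,N)}{m+d-1}\sum_i a_i^2 .
$$

**Proof.** Split the columns uniformly at random into $d$ groups whose sizes differ by at most one. Each group has size at most $b=\lceil m/d\rceil\le(m+d-1)/d$. Two given columns lie in the same group with probability at most $(b-1)/(m-1)\le1/d$.

Take independent random signs $\sigma_j$. Define $R\in\mathbb R^{m\times d}$ by $R_{jl}=\sigma_j$ if column $j$ is in group $l$, and $R_{jl}=0$ otherwise. Expanding in the signs gives

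$$
\mathbb E\|X_iR\|^2=\|X_i\|^2,\qquad \mathbb E\|X_iR\|^4\le(1+2/d)\|X_i\|^4 . \tag{3.3}
$$

By Hölder's inequality, $\mathbb E\|X_iR\|\ge(1+2/d)^{-1/2}\|X_i\|$.

Independently, take standard gaussian row vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^d$, and call the $2N$ vectors $\pm\zeta_k/\|\zeta_k\|$ codewords. For any fixed unit vector, the largest inner product with a codeword has mean at least $\mu(d,N)$. To see this, rotate the vector to the first basis vector and select the $\zeta_k$ whose first coordinate is largest in absolute value. The inner product obtained is distributed as $M_N/\sqrt{M_N^2+\chi^2_{d-1}}$, with the two variables independent. Jensen's inequality in $\chi^2_{d-1}$ gives the claim.

Let $v_i$ be the codeword that maximizes $\langle X_iR,v_i\rangle$, and put $\beta=\mu(d,N)(1+2/d)^{-1/2}$. Then $\mathbb E\langle X_iR,v_i\rangle\ge\beta a_i$. Define $B$ by

$$
B_i=(\beta/b)\,a_i\,v_iR^T .
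$$

This matrix has at most $2NT$ distinct nonzero rows and at most $2d$ distinct columns. Since $\|v_iR^T\|^2\le b$,

$$
\mathbb E\big(2\langle X,B\rangle-\|B\|^2\big)\ge\frac{\beta^2}{b}\sum_ia_i^2\ge\frac{\theta(d,N)}{m+d-1}\sum_ia_i^2 .
$$

Now apply equation 2.1. ∎

**Step 2. A Single Block without Logarithmic Loss.** Rounding all row norms would require $T$ of order $\log n$. We avoid this by using rows and columns together. The deletion below is the usual way of finding a subgraph of large minimum degree.

**Lemma 3.** *Every $n\times m$ matrix satisfies $g_{1,1}(X)\ge\|X\|^2/(24\sqrt{nm})$.*

**Proof.** Let $\|X\|=1$. For as long as possible, delete a row of squared norm less than $1/(2n)$ or a column of squared norm less than $1/(2m)$, with norms computed in the current submatrix. The total squared norm removed is less than $1$, so an $n'\times m'$ submatrix remains with $n',m'\ge1$.

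Apply lemma 2 with $d=N=T=1$ to this submatrix and to its transpose. We get

$$
g_{2,2}(X)\ge\max\Big\{\frac{n'}{6nm'},\frac{m'}{6mn'}\Big\}\ge\frac1{6\sqrt{nm}},
$$

because a maximum is at least the geometric mean. By lemma 1b, $g_{1,1}\ge g_{2,2}/4$. ∎

**Step 3. Reduction to About $\Lambda$ Norms.** Let $\|X\|=1$, $A\ge1$, and $0<\epsilon\le1/4$. Put $W=(24A/\epsilon)^2$, and call row $i$ *heavy* if $\|X_i\|^2>W/m$.

**Lemma 4.** *If the heavy rows have total squared norm at least $\epsilon$, then $g_{1,1}(X)\ge A/m$. Otherwise there are numbers $0\le a_i\le\|X_i\|$ with $\sum_ia_i^2\ge1-3\epsilon$ that take at most $C_\epsilon(\Lambda+\log A)$ nonzero values.*

**Proof.** There are fewer than $m/W$ heavy rows. In the first case, lemma 3 applied to them gives

$$
g_{1,1}(X)\ge\frac{\epsilon\sqrt W}{24m}=\frac Am.
$$

In the second case, the rows with $\epsilon/n\le\|X_i\|^2\le W/m$ have total squared norm at least $1-2\epsilon$. For these rows, obtain $a_i^2$ by rounding $\|X_i\|^2$ down to the grid $(\epsilon/n)e^{\epsilon t}$, $t=0,1,\dots$. For the other rows, put $a_i=0$. Then $\sum_i a_i^2\ge e^{-\epsilon}(1-2\epsilon)\ge1-3\epsilon$, and only indices $t\le\epsilon^{-1}\log(Wn/(\epsilon m))$ occur. ∎

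**Lemma 5.** *Let $n,m,K,L$ be positive integers with $L\le m$, and define $\kappa$ by equation 1.3.*

(a) *We have $\gamma(n,m,K,L)\ge c\,n\min\{L,\log(1+\kappa)\}$.*

(b) *If $\kappa\to\infty$ and $\log\kappa=o(L)$, then $\gamma(n,m,K,L)\ge(2-o(1))\,n\log\kappa$.*

**Proof.** Let $\|X\|=1$, and use lemma 4 with $A=1+2\log(1+\kappa)$. Its first case gives the required gain for both parts. We may therefore assume that the numbers $a_i$ exist, with $T\le C_\epsilon\Lambda A$ nonzero values.

(a) Take $\epsilon=1/4$, $d=L$, and $N=\lceil\sqrt\kappa\,\rceil$. Then $2NT\le C\Lambda(1+\kappa)$, so $K/(2NT)\ge c\min\{1,\kappa\}$. By lemmas 1b and 2 and equation 3.1,

$$
g_{K,L}(X)\ge\frac cm\min\{1,\kappa\}\min\{L,\log(1+N)\}.
$$

If $\kappa\le1$, use $\kappa\ge\log(1+\kappa)$. If $\kappa>1$, use $2\log(1+N)\ge\log(1+\kappa)$.

(b) Fix $\epsilon$, and take

$$
N=\lfloor\kappa^{1-\epsilon}\rfloor,\qquad d=\lceil2\epsilon^{-1}\log\kappa\rceil . \tag{3.4}
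$$

Eventually $2NT\le K$ and $2d\le L$, and we have $d=o(m)$. Lemma 2 and equation 3.2 give a gain of at least

$$
(1-o(1))\frac{(1-3\epsilon)(1-\epsilon)}{1+\epsilon}\cdot\frac{2\log\kappa}{m}\ge(1-5\epsilon-o(1))\frac{2\log\kappa}m . \tag{3.5}
$$

Since $\epsilon$ is arbitrary, the claim follows. ∎

**Step 4. Few Row Clusters.** When $K$ is much smaller than $\Lambda$, a different construction gives the sharp constant.

**Lemma 6.** *If $\kappa\to0$, then $\nu\ge(2-o(1))(K-1)/(m\Lambda)$.*

**Proof.** Here $\Lambda\to\infty$. Let $\|X\|=1$, fix $\epsilon$, and take $A=1$ in lemma 4. A gain of $1/m$ is more than we need, so we may assume that the heavy rows have total squared norm less than $\epsilon$.

Let $y=X\sigma$, where $\sigma$ is a vector of independent random signs. Put $\alpha=\sqrt{\epsilon/n}$ and $\omega=\sqrt{3W/(\epsilon m)}$. If row $i$ is not heavy, equation 3.3 with $d=1$ gives

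$$
\mathbb E\big[y_i^2\,\mathbf 1\{|y_i|>\omega\}\big]\le3\|X_i\|^4/\omega^2\le\epsilon\|X_i\|^2 .
$$

The entries with $|y_i|<\alpha$ have total square at most $\epsilon$. We can therefore fix $\sigma$ so that $U=\{i:\alpha\le|y_i|\le\omega\}$ satisfies $\sum_{i\in U}y_i^2\ge1-3\epsilon$.

Draw $K-1$ independent numbers with density $1/(\ell|v|)$ on $\{v:\epsilon\alpha\le|v|\le2\omega\}$, where

$$
\ell=2\log\frac{2\omega}{\epsilon\alpha}=(1+o(1))\Lambda .
$$

Say that $v$ *serves* $i\in U$ if $\epsilon\le v/y_i\le2$. Each draw does so with probability $p=\ell^{-1}\log(2/\epsilon)$. If exactly one draw serves $i$, let $w_i$ be that draw. In all other cases, including $i\notin U$, let $w_i=0$. For $i\in U$, the substitution $v=sy_i$ yields

$$
\mathbb E(2y_iw_i-w_i^2)=(K-1)(1-p)^{K-2}\,\frac{y_i^2}{\ell}\int_\epsilon^2(2-s)\,ds .
$$

The integral equals $(2-\epsilon)^2/2$, and $(1-p)^{K-2}\to1$ because $Kp\to0$.

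The matrix $B=w\sigma^T/m$ has at most $K$ distinct rows and at most two distinct columns. It satisfies $2\langle X,B\rangle-\|B\|^2=\sum_i(2y_iw_i-w_i^2)/m$. Hence

$$
\bar g_{K,L}(X)\ge(1-o(1))(1-3\epsilon)\frac{(2-\epsilon)^2}{2}\cdot\frac{K-1}{m\Lambda}.
$$

Apply lemma 1a and let $\epsilon\to0$. ∎

## 4 Data Matrices That Resist Block Clustering

### 4.1 White Noise

The following exponential moment estimate is standard. We include the proof because its constants matter here.

**Lemma 7.** *Let $Z$ have independent standard normal entries, or independent random signs as entries. For any family of at most $e^h$ orthogonal projections of rank at most $r$, and any $0<t<1$,*

$$
\mathbb E\max_\Pi\|\Pi Z\|^2\le\frac{2h-r\log(1-t)}{t}.
$$

*In particular, the left side is at most $\frac e{e-1}(r+2h)$. It is at most $(1+o(1))(r+2h)$ if $r/h$ tends to $0$ or to $\infty$.*

**Proof.** Let $G$ be an independent standard gaussian matrix. Then

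$$
\mathbb Ee^{t\|\Pi Z\|^2/2}=\mathbb Ee^{\sqrt t\langle\Pi G,Z\rangle}\le\mathbb Ee^{t\|\Pi G\|^2/2}\le(1-t)^{-r/2}.
$$

Sum over the family and apply Jensen's inequality. For the remaining claims, take $t=1-1/e$, $t$ close to $1$, and $t$ close to $0$, respectively. ∎

Lemma 1a gives $nm\,\nu\le\mathbb E\,\bar g_{K,L}(Z)$, and lemma 7 applies with

$$
r=KL,\qquad h=n\log K+m\log L . \tag{4.1}
$$

Since $\bar g_{K,L}\le\bar g_{n,L}$, we may also take $(r,h)=(nL,m\log L)$. By symmetry, we may take $(r,h)=(mK,n\log K)$. The inequalities $L<\log K$ and $K<\log L$ cannot both hold, so the best of these three choices gives

$$
nm\,\nu\le C\big(KL+n\min\{L,\log K\}+m\min\{K,\log L\}\big). \tag{4.2}
$$

### 4.2 Rows on Many Scales

If the variance is spread evenly over many scales of row norm, each prototype is useful on only a few of them. Our first example uses weights of order $j^{-1/2}$, as do the extremal examples of Nikiforov (2009).

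**Lemma 8.** *As $\Lambda\to\infty$, we have $\nu\le(2+o(1))(K-1)/(m\Lambda)$, uniformly for $2\le K\le\Lambda$.*

**Proof.** Put $q=\lfloor n/(2m\Lambda^2)\rfloor$, so that $\log q=(1-o(1))\Lambda$. Let $\delta_j=\sqrt j-\sqrt{j-1}$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Take the $2mq$ rows $\pm\delta_j\mathbf e_l$, with $j\le q$ and $l\le m$, and complete $X$ with zero rows. Since $\delta_j^2\ge1/(4j)$, we have $\|X\|^2\ge(m/2)\log q$.

Suppose that a row set $O$ contains $s_l$ nonzero multiples of $\mathbf e_l$. The $l$th coordinate of its row sum has absolute value at most $\delta_1+\dots+\delta_{s_l}=\sqrt{s_l}$. Thus

$$
\Big\|\sum_{i\in O}X_i\Big\|^2\le\sum_ls_l\le\min\{|O|,2mq\}.
$$

The gain of a complete clustering is at most $\sum_k\|\sum_{i\in O_k}X_i\|^2/|O_k|$. Each term is at most $1$. The largest cluster has at least $n/K$ rows, so its term is at most $2mqK/n\le1/\Lambda$. Therefore $\bar g_{K,L}(X)\le K-1+1/\Lambda$, and lemma 1a applies. ∎

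**Lemma 9.** *Let $D$ and $T$ be positive integers with $Dm4^T\le n$, and put $\tau=(2+\sqrt{2\log D+4})^2$. Then*

$$
\nu\le\frac\tau m\Big(1+\frac{8K}{TD}\Big).
$$

**Proof.** Let $Z$ be a $Dm\times m$ standard gaussian matrix. For a set $S$ of $m$ rows, the spectral norm of the submatrix $Z_S$ satisfies

$$
\Pr\big(\|Z_S\|_{\rm op}>2\sqrt m+s\big)\le e^{-s^2/2}\qquad(s\ge0)
$$

(Davidson & Szarek, 2001, theorem II.13). There are at most $(eD)^m$ such sets. Integrating the union bound gives

$$
\mathbb E\big(\max_S\|Z_S\|_{\rm op}-2\sqrt m\big)_+^2\le2m\log(eD)+2\le m(2\log D+4).
$$

By Minkowski's inequality, $\mathbb E\max_S\|Z_S\|_{\rm op}^2\le\tau m$. Also $\mathbb E\|Z\|^2=Dm^2$. After rescaling a suitable outcome, we may thus fix $Z$ with $\|Z\|^2=Dm^2$ and $\|Z_S\|_{\rm op}^2\le\tau m$ for all $S$.

For a unit vector $u$, fewer than $m$ rows can then satisfy $\langle Z_a,u\rangle^2>\tau$. These rows lie in one set $S$, so

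$$
\sum_a\langle Z_a,u\rangle^2\,\mathbf 1\{\langle Z_a,u\rangle^2>\tau\}\le\tau m . \tag{4.3}
$$

Form $X$ by stacking $4^t$ copies of $2^{-t}Z$ for $t=0,\dots,T-1$ and adding zero rows. Then $\|X\|^2=TDm^2$.

Let $B$ have its rows among $\rho_1u_1,\dots,\rho_Ku_K$, where $\rho_k\ge0$ and $\|u_k\|=1$. Put $s_{ak}=\langle Z_a,u_k\rangle$ and $\rho_{kt}=2^t\rho_k$. The zero rows of $X$ contribute nonpositively, so

$$
2\langle X,B\rangle-\|B\|^2\le\sum_{t,a}\max_k\,(2\rho_{kt}s_{ak}-\rho_{kt}^2).
$$

Since $2\rho s-\rho^2\le s^2$, the right side is at most

$$
\tau TDm+\sum_k\ \sum_{a:\,s_{ak}^2>\tau}\ \sum_t(2\rho_{kt}s_{ak}-\rho_{kt}^2)_+ .
$$

A term of the innermost sum is positive only if $0<\rho_{kt}<2s_{ak}$. Such values $\rho_{kt}$ form a geometric progression with sum at most $4s_{ak}$, so the innermost sum is at most $8s_{ak}^2$. By equation 4.3, $\bar g_{K,L}(X)\le\tau TDm+8K\tau m$. Dividing by $\|X\|^2$ completes the proof. ∎

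We will use lemma 9 with $T=\lfloor\Lambda/2\rfloor$. Since $4^T\le2^\Lambda$ and $n/m=e^{\Lambda-1}$, its hypothesis eventually holds whenever $\Lambda\to\infty$ and $\log D=o(\Lambda)$.

## 5 The Value of the Guaranteed VAF

From now on $n\ge m$. By transposition, this loses no generality.

### 5.1 The Order of Magnitude

**Theorem 1.** *There are absolute constants $c,C>0$ such that $c\,\Phi\le nm\,\nu\le C\,\Phi$ for all $2\le K\le n$ and $2\le L\le m\le n$, where*

$$
\Phi=KL+n\min\{L,\log(1+\kappa)\}+m\min\{K,\log L\}.
$$

**Proof.** By lemma 1, $nm\,\nu\ge\gamma(n,m,K,L)/4$. The three terms of $\Phi$ are each at most $C\gamma(n,m,K,L)$. This follows from lemma 1b, from lemma 5a, and from lemma 5a applied to the transposed problem, for which $\Lambda=1$.

For the upper bound, let $\Lambda_0$ be a large absolute constant. If $\Lambda\le\Lambda_0$ or $K\ge\Lambda^2$, then $\log K\le C\log(1+\kappa)$, and equation 4.2 suffices. It also suffices if $L\le\log(1+\kappa)$.

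It remains to show that $\nu\le C\log(1+\kappa)/m$ when $\Lambda>\Lambda_0$ and $K<\Lambda^2$. For $K\le\Lambda$, this follows from lemma 8. For $\Lambda<K<\Lambda^2$, use lemma 9 with $D=\lceil\kappa\rceil$ and $T=\lfloor\Lambda/2\rfloor$. Then $\tau\le C\log(1+\kappa)$ and $K/(TD)\le C$. ∎

### 5.2 The Leading Constants

**Theorem 2.** *Suppose that $\kappa\to\infty$, $\log K=o(L)$, and $\log L=o(K)$. Put $H=n\log\kappa+m\log L$. Then*

$$
1-o(1)\le\frac{nm\,\nu}{KL+2H}\le\frac e{e-1}+o(1).
$$

*If, moreover, $KL/H$ tends to $0$ or to $\infty$, then*

$$
\nu=(1+o(1))\,\frac{KL+2n\log(K/\Lambda)+2m\log L}{nm}.
$$

**Proof.** The bound of lemma 5b hardly changes when all but a small fraction of the columns are discarded. The three terms can therefore be collected on disjoint submatrices and added.

Fix $0<\epsilon\le1/4$. Put $K_0=\lfloor(1-3\epsilon)K\rfloor$ and $L_0=\lfloor(1-3\epsilon)L\rfloor$, and consider the quadruples

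$$
\begin{aligned}
&(K_0,\ L_0,\ K_0,\ L_0),\\
&(n-K_0-\lfloor\epsilon n\rfloor,\ \lfloor\epsilon m\rfloor,\ \lfloor\epsilon K\rfloor,\ \lfloor\epsilon L\rfloor),\\
&(\lfloor\epsilon n\rfloor,\ m-L_0-\lfloor\epsilon m\rfloor,\ \lfloor\epsilon K\rfloor,\ \lfloor\epsilon L\rfloor).
\end{aligned} \tag{5.1}
$$

Eventually all entries are positive, and the sum is at most $(n,m,K-1,L-1)$.

The first quadruple has $\gamma=K_0L_0$. For the second, the parameter $\kappa$ of equation 1.3 lies between $c_\epsilon K/\Lambda$ and $K$. For the transpose of the third, it lies between $c_\epsilon L$ and $L$, because $m\le n$. Lemma 5b applies to both, and lemma 1 gives

$$
nm\,\nu\ge K_0L_0+(2-o(1))\Big[\big((1-\epsilon)n-K_0\big)\log\kappa+\big((1-\epsilon)m-L_0\big)\log L\Big].
$$

Since $K\log\kappa+L\log L=o(KL)$, the right side is at least $(1-6\epsilon-o(1))(KL+2H)$. As $\epsilon$ is arbitrary, the lower bound follows.

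For the upper bounds, we may pass to subsequences and assume that either $\log\Lambda=o(\log K)$, or $\Lambda\ge K^\eta$ for a fixed $\eta>0$. In the first case, the number $h$ in equation 4.1 is $(1+o(1))H$, and lemma 7 gives both claims.

In the second case, $\Lambda\to\infty$ and $\log K=o(\Lambda)$. Use lemma 9 with $D=\lceil\kappa\log\kappa\rceil$ and $T=\lfloor\Lambda/2\rfloor$. Then $\tau=(2+o(1))\log\kappa$ and $K/(TD)\to0$. Hence

$$
nm\,\nu\le(2+o(1))\,n\log\kappa\le(1+o(1))(KL+2H).\qquad∎
$$

**Theorem 3.** *If $\kappa\to0$, then for any choice of $2\le L\le m$,*

$$
\nu=(2+o(1))\,\frac{K-1}{m\log(n/m)} .
$$

**Proof.** Combine lemmas 6 and 8, and note that $\Lambda\sim\log(n/m)$. ∎

We can now compare the worst case with pure noise.

**Corollary 1.** *Let $Z$ be an $n\times m$ standard gaussian matrix.*

(a) *Under the hypotheses of theorem 2, suppose that $KL/H$ tends to $0$ or to $\infty$ and that $\log\Lambda=o(\log K)$. Then $\mathrm{VAF}(Z)/\nu\to1$ in mean.*

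(b) *If $\kappa\to0$, then $\mathrm{VAF}(Z)/\nu\to\infty$ in probability.*

**Proof.** (a) The norm and the direction of $Z$ are independent. By equation 2.2, lemma 7, and theorem 2,

$$
\mathbb E\,\mathrm{VAF}(Z)\le\frac{\mathbb E\,\bar g_{K,L}(Z)}{nm}\le(1+o(1))\,\nu .
$$

On the other hand, $\mathrm{VAF}(Z)\ge\nu$ almost surely.

(b) The positive entries of the first column form a block whose gain is $(1/\pi+o(1))\,n$ in probability. Centering lowers $\bar g_{K,L}(Z)$ by a $\chi^2_1$ variable. Hence $\mathrm{VAF}(Z)\ge(1/\pi-o(1))/m$ in probability, whereas $\nu=o(1/m)$. ∎

**Remark 1.** Lemma 7 also covers random signs. In the setting of corollary 1a, restricting problem 1.2 to binary data therefore changes $\nu$ only by a factor $1+o(1)$.

### 5.3 An Algorithm That Attains the Guarantee

The proof of theorem 2 is constructive and gives the following scheme.

**Split and Quantize**

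**Initialization:** Subtract $\bar x$ from all entries, and fix $0<\epsilon\le1/4$.

1. Split the rows at random into $I_0,I_1,I_2$ and the columns into $J_0,J_1,J_2$, with the sizes in equation 5.1.
2. Make each row in $I_0$ and each column in $J_0$ a cluster by itself.
3. Normalize $X[I_1,J_1]$ and the transpose of $X[I_2,J_2]$, skipping either if it is zero, and treat each as in lemma 5b:
   - If its heavy rows have total squared norm at least $\epsilon$, extract one block from them as in lemma 3.
   - Otherwise round its row norms as in lemma 4, and run the construction of lemma 2 with the parameters in equation 3.4.
4. Put the unused rows in one cluster and the unused columns in another. Split clusters until there are $K$ and $L$ of them, and let $V$ hold the block means.

**Corollary 2.** *Suppose that $\kappa\to\infty$, $\log K=o(L)$, and $\log L=o(K)$. For fixed $\epsilon$, the scheme uses $O(nm+nK+mL)$ arithmetic operations and random draws. On every nonconstant matrix, its output has expected VAF at least*

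$$
(1-6\epsilon-o(1))\,\frac{KL+2H}{nm}.
$$

**Proof.** The bounds of lemmas 2 and 3, and hence equation 3.5, hold for the expected gain of the stated constructions. Use equation 3.5 in the proof of theorem 2. The term $KL$ gets the factor $(1-3\epsilon)^2$, and the term $2H$ gets the factor $(1-5\epsilon)(1-\epsilon)$. Both factors are at least $1-6\epsilon$.

Hashing, computing block means, and deleting rows and columns with updated norms each take $O(nm)$ operations. In equation 3.4, we eventually have $Nd\le\kappa$. The two codeword searches therefore take $O(nK)$ and $O(mL)$ operations. ∎

**Remark 2.** In the setting of corollary 1a, the scheme comes within a factor $1-6\epsilon-o(1)$ of the globally optimal VAF of white noise, in expectation. The related problem of finding one submatrix of prescribed size and largest average behaves differently. There the greedy method of Gamarnik and Li (2018) reaches $2\sqrt2/3$ of the optimum, and no online algorithm does better (Bhamidi, Gamarnik, & Gong, 2025).

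## 6 Conclusion

We have determined, up to absolute constants and for all sizes, the share of variance that block clustering explains regardless of the data. In the range of corollary 1a, every matrix is asymptotically at least as clusterable as white noise. In elongated matrices, unequal row norms reduce the effective number of row clusters from $K$ to $K/(1+\log(n/m))$.

The leading constant remains open in three situations. When $KL$ and $H$ have the same order, theorem 2 locates it only within a factor $e/(e-1)$. When $\kappa$ is of order one, we have only the order of magnitude. The same is true, outside the range of theorem 3, when one of $K$ and $L$ is at most logarithmic in the other.
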